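# Minimax Cost of the First Stage in Concave Estimation of Truncated Conditional Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage estimators of truncated conditional expectations that use a Neyman-orthogonal moment have a remainder of the order of the squared first-stage error. This paper gives matching lower bounds for all estimators that are concave in the outcomes, a class that includes coherent estimators of the expected shortfall, up to sign. Outcomes are independent, with Lipschitz densities bounded above and below on a compact interval. First, suppose the quantiles lie in an arbitrary convex class containing a reference constant. The minimax error of concave estimators of the average truncated mean is then $n^{-1/2}+\delta_n$ up to logarithms, where $\delta_n$ is the entropy rate for the squared error of quantile estimation. Second, for estimation at a point under Hölder restrictions, the minimax rate of concave estimators is found up to constants, for every dimension and smoothness, in the interior and on the boundary of a cube. Two-stage estimators attain both upper bounds. In examples from both settings, a jackknife that is not concave converges polynomially faster.

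## 1 Introduction

Means of the lower tail of a distribution measure financial risk and bound treatment effects under sample selection. With an outcome $Y$, covariates $X$, and conditional $\eta$-quantile $Q(x)$, the relevant object is
$$m(x)=\mathbb E[Y\mid Y\le Q(X),X=x]=\mathbb E[\psi(Y,Q(X))\mid X=x],\qquad \psi(y,q)=q-\frac{(q-y)_+}{\eta}.\tag{1}$$
Olma (2021) estimates $Q$ in a first stage and then regresses $\psi(Y,\widehat Q(X))$ on $X$ with bandwidth $h$. The moment (1) is orthogonal to $Q$. As a result, his Lemma 1 shows that a first-stage error $w_n$ changes the estimator by only $O_p(w_n(nh)^{-1/2}+w_n^2)$.

The term $w_n^2$ is negligible when $Q$ is a smooth function of one covariate. It dominates when $Q$ is rough or high-dimensional. In other estimation problems, such terms can be reduced by higher-order corrections (Robins et al., 2008).

I show that here any substantial correction conflicts with a basic property of the estimand. The map $Y\mapsto m(x)$ is concave, which in finance means that diversification does not raise the expected shortfall. An estimator that is concave in the outcomes respects this principle on every data set, and it makes the estimated portfolio problem a convex program. The paper has two main results about such estimators.

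The first concerns the average truncated mean when the quantiles belong to a general convex class. Up to logarithms, the best concave estimator has error $n^{-1/2}+\delta_n$, where $\delta_n$ is the usual entropy rate for the squared first-stage error. The lower bound is a reduction: the second derivatives of an accurate concave estimator can be converted into an estimator of the quantiles. In this sense a concave estimator always contains a first stage.

The second concerns $m(x_0)$ when $m$ and $Q$ have Hölder smoothness $\gamma$ and $\alpha$ in $d$ covariates. It gives the exact rate for concave estimators, without logarithms. With one covariate, an interior point, and $\gamma=2$, the rate $n^{-2/5}$ is attainable by a concave estimator if and only if $\alpha\ge1/3$. Olma assumes $\alpha=2$. The cost $n^{-2\alpha/(2\alpha+d)}$ remains even when $m$ is known to be constant.

**Related Literature.** Upper bounds for two-stage estimators based on (1) are given by Barendse (2020), Olma (2021), He et al. (2022), and Yu et al. (2025). Rockafellar and Uryasev (2000) introduced the underlying variational formula into portfolio choice. Aichele et al. (2025) impose the coherence axioms of Artzner et al. (1999) on estimators, and obtain representations and consistency results without covariates. I use their notion, but my lower bounds need only concavity.

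The closest optimality results for first-order estimators are the structure-agnostic lower bounds of Balakrishnan et al. (2023), which concern other functionals. There the nuisance is only known to lie near a pilot estimate. Here its class is known and may be exploited freely, and the restriction is on the shape of the estimator. I am not aware of a published lower bound that ties this restriction to the complexity of a nuisance function.

Several tools are borrowed. Testing a positive functional on a quadratic is the argument of Korovkin (1957). The entropy rate and the local packing argument follow Yang and Barron (1999). The upper bound for general classes uses offset complexities (Liang et al., 2015) and a midpoint iteration familiar from approximate convexity (Hyers and Ulam, 1952). The half-sample jackknife goes back to Quenouille (1949).

**Outline of the Paper.** Section 2 defines the estimators, and Section 3 states the main results. Section 4 shows what is gained by dropping concavity. Section 5 lists open questions. The proofs are in the Appendix.

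## 2 Estimators

An estimator $T$ is *concave* if, for every value of the covariates, it is a finite concave function of $(Y_1,\dots,Y_n)\in\mathbb R^n$. It is *coherent* if it is also nondecreasing, positively homogeneous, and translation equivariant in the outcomes. Its dependence on the covariates is unrestricted.

The upper bounds use estimators of the form
$$\widehat m=\max_{q\in\mathcal S}\sum_{i=1}^n w_i\,\psi(Y_i,q_i).\tag{2}$$
The weights $w_i\ge0$ sum to one, the set $\mathcal S\subset\mathbb R^n$ is a polytope or a linear space, and neither depends on the outcomes.

Since $\eta\{y-\psi(y,q)\}$ is the check loss of $y-q$, the maximizer in (2) is a weighted quantile regression. Thus $\widehat m$ is a two-stage estimator based on (1), with the same weights in both stages. It is concave and nondecreasing because $\psi$ is jointly concave and nondecreasing in $y$. It is coherent if $\mathcal S$ is a linear space containing the constants.

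## 3 Minimax Properties

### 3.1 Assumptions

Let $\mathcal F$ be the set of laws on $[0,1]$ whose density takes values in $[1/2,2]$ and is 1-Lipschitz.

**Assumption 1.** The level $\eta\in(0,1)$ is known, and the conditional law of each outcome belongs to $\mathcal F$.

The lower bounds carry over to any larger model. Their proofs use only densities whose derivatives of each order are bounded uniformly in $n$, so they do not come from roughness in the outcome variable.

I consider two settings. In the first, write $Q_i$ and $m_i$ for the quantile and truncated mean of $Y_i$.

**Assumption 2.**

(a) The covariates are fixed, and $Y_1,\dots,Y_n$ are independent.

(b) The vector $Q=(Q_1,\dots,Q_n)$ lies in a known convex set $\mathcal Q\subset[0,1]^n$ that contains $(\eta,\dots,\eta)$.

The last requirement says that the model includes uniform outcomes. The estimand is $\bar m=n^{-1}\sum_i m_i$, and no further restriction is placed on the $m_i$.

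In the second setting the estimand is $m(x_0)$ for a fixed $x_0\in[0,1]^d$. Let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^d$. It is the sum of the sup norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of the highest of these derivatives.

**Assumption 3.** For known $\alpha,\gamma>0$ and $B\ge2$:

(a) The pairs $(X_i,Y_i)$ are i.i.d., and $X$ has a density on $[0,1]^d$ with values in $[1/B,B]$.

(b) $\|m\|_\gamma\le B$ and $\|Q\|_\alpha\le B$.

In both settings, $\mathcal R_n(T)$ denotes the largest root mean squared error of $T$ over the model.

### 3.2 General Quantile Classes

Put $\|q\|_n^2=n^{-1}\sum_iq_i^2$. Let $\mathcal H(\tau)$ be the logarithm of the smallest number of closed $\|\cdot\|_n$-balls of radius $\tau$, centered in $\mathcal Q$, that cover $\mathcal Q$. Define
$$\delta_n=\inf\{\delta\ge1/n:\ \mathcal H(\sqrt\delta)\le n\delta\}.$$
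This is the standard entropy rate for the mean squared error of regression over $\mathcal Q$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $n\ge2$. There are constants $c,C>0$, depending only on $\eta$, such that*
$$c\Big(\frac1{\sqrt n}+\frac{\delta_n}{\log^2n}\Big)\le\inf_{T\text{ concave}}\mathcal R_n(T)\le C\Big(\frac1{\sqrt n}+\delta_n\log n\Big).$$
*The upper bound is attained by (2) with equal weights and with $\mathcal S$ the convex hull of a minimal $\sqrt{2\delta_n}$-net of $\mathcal Q$.*

No regularity of the entropy is required. If $\mathcal H(\tau)\asymp\tau^{-p}$ at the relevant scales, then $\delta_n\asymp n^{-2/(2+p)}$. A concave root-$n$ estimator then exists when $p<2$ and does not exist when $p>2$.

As another example, let $\mathcal Q$ be the intersection of $[0,1]^n$ with the column space of any design matrix of rank $K$ that has an intercept. Then
$$cK/n\le\delta_n\le CK\log(n)/n.\tag{3}$$
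Both inequalities are volume comparisons. For the first, every $K$-dimensional central section of a unit cube has volume at least one (Vaaler, 1979). Hence $\mathcal Q$ has volume at least $c^K$, while a ball of radius $\tau$ has volume at most $(C\tau\sqrt{n/K})^K$. Up to logarithms, concave root-$n$ estimation therefore allows $\sqrt n$ regressors in the quantile model and no more, whatever the design.

### 3.3 Estimation at a Point

For each coordinate $j$, put $\gamma_j=\gamma\wedge1$ if $x_{0j}\in\{0,1\}$, and $\gamma_j=\gamma\wedge2$ otherwise. Define
$$R_{1,n}=n^{-1/\left(2+\sum_j1/\gamma_j\right)},\qquad R_{2,n}=n^{-1/\left(1+\sum_j1/(\gamma_j\wedge2\alpha)\right)}.$$

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold. The following statements hold for all large $n$, with constants depending on $(\eta,\alpha,\gamma,d,B,x_0)$.*

*(i) The minimax errors satisfy*
$$\inf_{T\text{ concave}}\mathcal R_n(T)\asymp\inf_{T\text{ coherent}}\mathcal R_n(T)\asymp R_{1,n}+R_{2,n}.$$

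*(ii) In the submodel where $m$ is constant, every concave estimator has maximal root mean squared error at least $c\,n^{-2\alpha/(2\alpha+d)}$.*

*All lower bounds hold even if $X$ is known to be uniform.*

The term $R_{1,n}$ reflects the familiar saturation and boundary effects of nonnegative kernels, and its proof is short. Olma's estimator escapes the boundary effect because its second-stage weights can be negative.

The main content is the first-stage cost $R_{2,n}$. If $2\alpha\le\min_j\gamma_j$, it equals $n^{-2\alpha/(2\alpha+d)}$, the square of the usual rate for estimating $Q$.

The first-stage cost can also exceed both that square and $R_{1,n}$. Take $d=4$, $\gamma=2$, $\alpha=0.55$, and one boundary coordinate. Then $R_{2,n}=n^{-11/52}$, whereas $n^{-2\alpha/(2\alpha+d)}=n^{-11/51}$ and $R_{1,n}=n^{-2/9}$. Informally, a concave estimator cannot learn the quantile from observations outside its second-stage window, and at the boundary that window is thin.

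## 4 Estimation without Concavity

For a group of $N$ outcomes, let $t_N=\max_{q\in\mathbb R}N^{-1}\sum_i\psi(Y_i,q)$ be the sample truncated mean. For even $N$, let $t_N^{\rm jk}$ be $2t_N$ minus the average of $t_{N/2}$ over all half-samples. This is a difference of two concave estimators.

**Proposition 1.**

*(i) In the setting of Theorem 1, let $\mathcal Q$ consist of the vectors in $[0,1]^n$ that are constant on each of $n/N$ given groups of even size $N\asymp n^{2/5}$. Every concave estimator has $\mathcal R_n(T)\ge cn^{-2/5}/\log^2n$. The average of $t_N^{\rm jk}$ over the groups has error $O(n^{-1/2})$.*

*(ii) In the setting of Theorem 2, let $X$ be uniform, $d=1$, $0<x_0<1$, $\gamma=2$, and $\alpha=3/10$. Every concave estimator has $\mathcal R_n(T)\ge cn^{-3/8}$. A local average of jackknife estimators has error $O(n^{-2/5})$.*

The lower bounds of Section 3 are therefore a cost of concavity, and cannot be deduced from unrestricted minimax bounds.

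## 5 Conclusions

In the models studied here, no concave procedure improves on a suitably tuned two-stage estimator based on the orthogonal moment. This holds up to logarithms for averages over general convex quantile classes, and up to constants for pointwise estimation over Hölder classes. I do not know whether the logarithms in Theorem 1 can be removed for every class. Estimated truncation levels and dependent data are not covered.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line and never depend on $T$. For a law $F\in\mathcal F$ with quantile $Q$ and truncated mean $m$, and for $q\in[0,1]$,
$$m-\mathbb E\psi(Y,q)=\frac1\eta\int_Q^q(F(y)-\eta)\,dy\in\Big[\frac{(q-Q)^2}{4\eta},\frac{(q-Q)^2}{\eta}\Big].\tag{A.1}$$
Changing $Y_i$ within $[0,1]$ changes (2) by at most $w_i/\eta$. By the Efron–Stein inequality, the variance of (2) given the covariates is at most $\eta^{-2}\sum_iw_i^2$.

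### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $Y_1,\dots,Y_N$ be independent with laws in $\mathcal F$ and quantiles within $\Delta$ of $q_0\in[0,1]$. Let $\bar f$ and $\bar m$ be their average density and average truncated mean. Then*
$$\mathbb Et_N=\bar m+\frac{1-\eta}{2N\bar f(q_0)}+O\Big(\Delta^2+\Big(\frac{\log 2N}{N}\Big)^{3/2}\Big).$$
*In particular, $|\mathbb Et_N-\bar m|\le C(\Delta^2+1/N)$.*

*Proof.* The claim is trivial unless $N$ is large and $\Delta$ is small. Let $\bar F$ be the average distribution function, $\bar Q$ its quantile, and $\widehat F$ the empirical distribution function. Then $|\bar Q-q_0|\le\Delta$.

The truncated mean of any law $F$ on $[0,1]$ is $\eta^{-1}\int_0^1(\eta-F)_+$. By (A.1), the truncated mean of $\bar F$ is $\bar m+O(\Delta^2)$. Put $b_y=\eta-\bar F(y)$ and $\zeta_y=\bar F(y)-\widehat F(y)$. It follows that
$$\eta(\mathbb Et_N-\bar m)=\int_0^1\{\mathbb E(b_y+\zeta_y)_+-(b_y)_+\}\,dy+O(\Delta^2).$$

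Let $\ell=C\sqrt{\log(2N)/N}$ with $C$ large. By Hoeffding's inequality, the region $|y-\bar Q|>\ell$ contributes $O(N^{-2})$. On the remaining region,
$$b_y=-\bar f(\bar Q)(y-\bar Q)+O(\ell^2),\qquad N\operatorname{Var}\zeta_y=\eta(1-\eta)+O(\ell+\Delta).$$

A sum of independent centered variables $Z_i$ with total variance $\sigma^2$ is within $C\sigma^{-2}\sum_i\mathbb E|Z_i|^3$ of $\mathcal N(0,\sigma^2)$ in Wasserstein-1 distance (Esseen, 1958). For $\zeta_y$ this bound is $O(1/N)$. Replacing $b_y$ by its linear part and $\zeta_y$ by a $\mathcal N(0,\eta(1-\eta)/N)$ variable therefore changes the integral by
$$O(\ell^3+\ell\Delta/\sqrt N)=O(\ell^3+\Delta^2).$$
The new integrand has integral $\eta(1-\eta)/(2N\bar f(\bar Q))$ over $\mathbb R$, and its tails beyond $\ell$ contribute $O(N^{-2})$. Finally, $\bar f(\bar Q)=\bar f(q_0)+O(\Delta)$ and $\Delta/N\le\Delta^2+N^{-2}$. ∎

For the lower bounds, fix the covariates and a concave $T$. Mollification approximates $T$ uniformly on $[0,1]^n$ by smooth concave functions. The final inequalities below involve only moments of $T$, so I may assume that $T$ is smooth.

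Fix a smooth function $\omega$ on $[0,1]$ that is positive on $(0,1)$, equals $1$ near $\eta$, equals $u^2$ near $0$, and equals $(1-u)^2$ near $1$. Put
$$k_i(y)=-\partial_i^2T(y)\,\omega(y_i)\ge0.$$
For $\vartheta=(s,q,r)$, define
$$L_\vartheta(u)=\omega(u)\{s+q(u-\eta)+r(u-\eta)^2\},\qquad G_\vartheta(u)=u+L_\vartheta'(u).$$

Let $U$ be uniform on $[0,1]$, and let $\kappa_0\in(0,\eta)$ be small. For $\vartheta\in\Theta=[-\kappa_0,\kappa_0]^3$, the map $G_\vartheta$ is an increasing bijection of $[0,1]$, and the law of $G_\vartheta(U)$ belongs to $\mathcal F$. This law has
$$m=\eta/2+s/\eta,\qquad Q=\eta+q.\tag{A.2}$$
Its log density is smooth on $\Theta\times[0,1]$, and so has bounded first and second derivatives in $\vartheta$.

For $\vartheta\in\Theta^n$, let $p_\vartheta$ be the joint density of the independent variables $Y_i=G_{\vartheta_i}(U_i)$, and put $\Phi(\vartheta)=\int Tp_\vartheta$. Write $\vartheta\preceq\vartheta'$ if $L_{\vartheta_i}\le L_{\vartheta_i'}$ for all $i$.

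**Lemma A.2.** *The function $\Phi$ is concave and nondecreasing for $\preceq$. Moreover,*
$$W_i(\vartheta):=\frac{\partial\Phi}{\partial s_i}\asymp\int k_i\,p_\vartheta,\qquad D_i(\vartheta):=\frac{\partial\Phi}{\partial r_i}\asymp\int(y_i-\eta-q_i)^2k_i\,p_\vartheta.$$

*Proof.* Concavity holds because $G_\vartheta$ is affine in $\vartheta$. Consider a direction that changes $L_{\vartheta_i}$ at rate $A_i$. Since $A_i(0)=A_i(1)=0$, integration by parts gives the directional derivative
$$\sum_i\mathbb E[\partial_iT(Y)A_i'(U_i)]=\sum_i\mathbb E[-\partial_i^2T(Y)\,G_{\vartheta_i}'(U_i)A_i(U_i)].$$
It is nonnegative if all $A_i\ge0$, which proves monotonicity.

Since $G'_{\vartheta_i}\in[1/2,2]$ and $\omega(u)\asymp u^2(1-u)^2$, we have $\omega(U_i)\asymp\omega(Y_i)$ and $|U_i-\eta|\asymp|Y_i-\eta-q_i|$. Taking $A_i=\omega$ and $A_i(u)=\omega(u)(u-\eta)^2$ gives the two comparisons. ∎

**Lemma A.3.** *Let $|q_i|\le\kappa_0/2$ for all $i$, and let $0<\tau\le\kappa_0/2$. Let $b\in[0,1]^n$ have at most $\tau^{-2}$ nonzero entries, and let $I\subset\{i:b_i=1\}$. For $e\in\{-1,0,1\}$, put $\vartheta^e=(0,q+e\tau b,0)$. Define $W=\sum_{i\in I}W_i$, $D=\sum_{i\in I}D_i$, and*
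$$\Gamma=\Phi(\vartheta^0)-\tfrac12\{\Phi(\vartheta^1)+\Phi(\vartheta^{-1})\}\ge0.$$
*Then*
$$\tau^2\max_eW(\vartheta^e)\le C\Big\{\Gamma+\sum_eD(\vartheta^e)\Big\}.$$

*Proof.* Write $p_e=p_{\vartheta^e}$. The bound on the second derivatives of the log density gives
$$\log p_1+\log p_{-1}\ge2\log p_0-C\tau^2\sum_ib_i^2.$$
Hence $\max(p_1,p_{-1})\ge cp_0$ everywhere.

For $i\in I$, put $z=y_i-\eta-q_i$. Either $|z|\ge\tau/2$, or both $|z-\tau|$ and $|z+\tau|$ exceed $\tau/2$. In both cases $\sum_e(z-e\tau)^2p_e\ge c\tau^2p_0$. Multiplying by $k_i$, integrating, and applying Lemma A.2 gives
$$\tau^2W(\vartheta^0)\le C\sum_eD(\vartheta^e).\tag{A.3}$$

Now let $e=\pm1$, and let $\sigma$ be the vector that raises $s_i$ by $\tau^2$ for each $i\in I$. Three applications of concavity give
$$\begin{aligned}\tau^2W(\vartheta^0)&\ge\Phi(\vartheta^0+\sigma)-\Phi(\vartheta^0)\\&\ge\tfrac12\Phi(\vartheta^e+2\sigma)+\tfrac12\Phi(\vartheta^{-e})-\Phi(\vartheta^0)\\&=\tfrac12\{\Phi(\vartheta^e+2\sigma)-\Phi(\vartheta^e)\}-\Gamma\\&\ge\tau^2W(\vartheta^e+2\sigma)-\Gamma.\end{aligned}$$
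Since $|I|\tau^2\le1$, we have $p_{\vartheta^e+2\sigma}\ge cp_e$ everywhere. Thus $W(\vartheta^e+2\sigma)\ge cW(\vartheta^e)$. Together with (A.3), this proves the lemma. ∎

### A.2 Proof of Theorem 1

**Lower bound.** Put $\epsilon=\mathcal R_n(T)$. Since $\delta_n\le1$, I may assume $\epsilon\le1$.

The i.i.d. samples with parameters $(0,0,0)$ and $(\kappa_0/\sqrt n,0,0)$ belong to the model and have bounded Kullback–Leibler divergence. By (A.2) and Le Cam's two-point bound, $\epsilon\ge c/\sqrt n$. It remains to show that $\delta_n\le C\epsilon\log^2n$.

*Step 1: An auxiliary experiment.* Put $\varphi(y)=-\{\omega(y)(y-\eta)\}''$. For small $|q|$, the density $1+q\varphi$ has distribution function $y-q$ near $\eta$, so its quantile is $\eta+q$.

Let $\rho=c_0/\sqrt{\log n}$, with a small constant $c_0$ chosen below. Let $\mathcal V=(\mathcal Q-\eta\mathbf 1)/2\subset[-1/2,1/2]^n$. For $v\in\mathcal V$, draw independent signs $\xi_i$ with means $v_i$. Given $\xi$, draw the $Y_i$ independently from the densities $1+\rho\xi_i\varphi$.

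Unconditionally, $Y_i$ has density $f_i=1+\rho v_i\varphi$ and quantile $Q_i=\eta+\rho v_i$. This law belongs to the model, because $\mathcal Q$ is convex and contains $\eta\mathbf 1$. I will construct an estimator of $v$ from $\xi$.

*Step 2: The curvature of $T$ lies near the quantiles.* Define the following functions of $y_{-i}$:
$$\Lambda_i=\int_0^1k_i\,dy_i,\qquad M_i(b)=\int_0^1(y_i-\eta-b)k_i\,dy_i,\qquad V_i=\int_0^1(y_i-Q_i)^2k_i\,dy_i.$$

Let each $A_i$ be one of the functions $\pm\omega$ and $\omega(y)(y-Q_i)^2$. Replace $Y_i$ by $Y_i+tA_i'(Y_i)/f_i(Y_i)$. For $|t|\le c$, this is a smooth increasing bijection of $[0,1]$, and the new law belongs to $\mathcal F$. The quantile is unchanged because $A_i'(Q_i)=0$. The truncated mean changes by exactly $tA_i(Q_i)/\eta$.

The expectation of $T$ is concave in $t$ and lies within $\epsilon$ of the estimand, which is affine in $t$. Their derivatives at zero therefore differ by at most $C\epsilon$. After an integration by parts, this reads
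$$\Big|\sum_i\mathbb E\int_0^1(-\partial_i^2T)A_i\,dy_i-\frac1{n\eta}\sum_iA_i(Q_i)\Big|\le C\epsilon.$$
Choosing first $A_i=\pm\omega$ with suitable signs, and then $A_i=\omega(y)(y-Q_i)^2$, gives
$$\sum_i\Big|\mathbb E\Lambda_i-\frac1{n\eta}\Big|\le C\epsilon,\qquad\sum_i\mathbb EV_i\le C\epsilon.\tag{A.4}$$

Two integrations by parts express $\Lambda_i$ and $M_i(\rho v_i)$ as integrals of $T$ against bounded functions of $y_i$. Since $f_i\ge1/2$ and $\|T\|_{L^2}\le2$, their $L^2$ norms are at most a constant $C_1\ge1$.

*Step 3: Control of rare events.* The bounds (A.4) allow the curvature to concentrate on rare samples. Conditioning on $\xi$ removes this difficulty.

Let $\chi_i=(\xi_i-v_i)/\sqrt{1-v_i^2}$. The variable
$$\mathbb E[\chi_i\mid Y_i]=\rho\sqrt{1-v_i^2}\,\varphi(Y_i)/f_i(Y_i)$$
is centered and bounded by $\rho_1=2\rho\|\varphi\|_\infty\le1$. It is therefore dominated in convex order by $\rho_1\varepsilon$, where $\varepsilon$ is a symmetric sign.

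Bonami's (1970) inequality states that $\|a+b\rho_1\varepsilon\|_{L^p}\le(a^2+b^2)^{1/2}$ for $p=1+\rho_1^{-2}$. Hence conditional expectation given $Y_i$ is a contraction from $L^2(\xi_i)$ to $L^p(Y_i)$. As $p\ge2$, Minkowski's inequality extends this to the product over $i$. By duality, for every function $g$,
$$\|\mathbb E[g(Y)\mid\xi]\|_{L^2}\le\|g\|_{L^{1+\rho_1^2}}.$$

Set $\beta=10^{-3}$. Suppose that $\|g\|_{L^2}\le C_1$ and $\|g\|_{L^1}\le a$, where $a\ge n^{-2}$. Interpolation between $L^1$ and $L^2$ gives
$$\|\mathbb E[g(Y)\mid\xi]\|_{L^2}\le a\,(C_1n^2)^{2\rho_1^2}\le(1+\beta)a,\tag{A.5}$$
provided that $c_0$ is small enough.

*Step 4: A quantile estimator.* Fix $v^0\in\mathcal V$, and define
$$\check v_i=v_i^0+\frac{n\eta}{\rho}\mathbb E[M_i(\rho v_i^0)\mid\xi].$$
This is a statistic, because the law of $Y$ given $\xi$ does not depend on $v$. Let $\widehat v_i$ be its projection onto $[-1/2,1/2]$. The error before projection is
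$$\check v_i-v_i=\frac{n\eta}\rho\mathbb E[M_i(\rho v_i)\mid\xi]+(v_i-v_i^0)\big(n\eta\,\mathbb E[\Lambda_i\mid\xi]-1\big).$$

By (A.4), all but $Cn\epsilon$ indices satisfy $|n\eta\,\mathbb E\Lambda_i-1|\le\beta$. For such an index, (A.5) gives
$$\mathbb E\big(n\eta\,\mathbb E[\Lambda_i\mid\xi]-1\big)^2\le(1+\beta)^4-2(1-\beta)+1\le7\beta.$$
The Cauchy–Schwarz inequality gives $\|M_i(\rho v_i)\|_{L^1}^2\le\mathbb EV_i\,\mathbb E\Lambda_i$. Another use of (A.5) therefore yields
$$\|\mathbb E[M_i(\rho v_i)\mid\xi]\|_{L^2}^2\le C(\mathbb EV_i/n+n^{-4}).$$
For the remaining indices, use $|\widehat v_i-v_i|\le1$. Summing, and recalling that $\epsilon\ge c/\sqrt n$, I obtain
$$\mathbb E\|\widehat v-v\|_n^2\le C_2\epsilon/\rho^2+14\beta\|v-v^0\|_n^2\qquad\text{for all }v\in\mathcal V.\tag{A.6}$$

*Step 5: Entropy.* Put $\tau^2=16C_2\epsilon/\rho^2$, enlarging $C_2$ so that $\tau^2\ge1/n$. Take $K$ points of $\mathcal V$ within $2\tau$ of $v^0$, with mutual distances above $\tau$.

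At each of these points, (A.6) is at most $\tau^2/8$. The point nearest to $\widehat v$ is thus the true one with probability at least $1/2$. The Kullback–Leibler divergence of the law of $\xi$ at any of these points from its law at $v^0$ is at most $16n\tau^2/3$. Fano's inequality gives $\log K\le Cn\tau^2$.

By convexity, shrinking toward $v^0$ gives the same bound for sets with mutual distances above $r$ in a ball of radius $2r$, for every $r\ge\tau$. The part of $\mathcal V$ in such a ball is therefore covered by $e^{Cn\tau^2}$ balls of radius $r$ centered in $\mathcal V$. Iterating over $O(\log n)$ dyadic radii gives $\mathcal H(2\tau)\le Cn\tau^2\log n$. Hence
$$\delta_n\le C\tau^2\log n\le C\epsilon\log^2n.$$

**Upper bound.** Let $\tau^2=2\delta_n$, and let $\mathcal N\subset\mathcal Q$ be a minimal $\tau$-net. Then $\log|\mathcal N|\le n\tau^2$. Let $\pi$ map each point of $\mathcal Q$ to a nearest point of $\mathcal N$, and put $\mathcal S=\operatorname{conv}\mathcal N\subset\mathcal Q$.

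The variance of $\widehat m$ is $O(1/n)$. Evaluating (2) at $\pi(Q)$ and using (A.1) gives $\mathbb E\widehat m\ge\bar m-\tau^2/\eta$.

For the other direction, let $\varepsilon_i$ be independent symmetric signs. I use the contraction inequality with an offset (Meir and Zhang, 2003). For $L$-Lipschitz functions $\phi_i$ and any function $a$, it states that
$$\mathbb E\sup_q\Big\{a(q)+\sum_i\varepsilon_i\phi_i(q_i)\Big\}\le\mathbb E\sup_q\Big\{a(q)+L\sum_i\varepsilon_iq_i\Big\}.$$
The function $\psi(y,\cdot)$ is $1/\eta$-Lipschitz. Thus (A.1), symmetrization, and contraction give
$$\eta(\mathbb E\widehat m-\bar m)\le\mathbb E\sup_{q\in\mathcal S}\big\{2\langle\varepsilon,q-Q\rangle_n-\tfrac14\|q-Q\|_n^2\big\},\tag{A.7}$$
where $\langle\cdot,\cdot\rangle_n$ is the inner product of $\|\cdot\|_n$.

Let $\mathcal A_j$ be the set of averages of $2^j$ points of $\mathcal N$, with repetition allowed, and put $J=\lceil2\log_2n\rceil$. By Carathéodory's theorem and rounding of the weights, each point of $\mathcal S$ is within $1/n$ of $\mathcal A_J$ in sup norm. I may therefore replace $\mathcal S$ by $\mathcal A_J$ in (A.7), at a cost of $C/n$.

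Define
$$\mathcal D_1=\Big\{\tfrac{p+p'}2-\pi\big(\tfrac{p+p'}2\big):p,p'\in\mathcal N\Big\},\qquad\mathcal D_2=\{p-p':p,p'\in\mathcal N,\ \|p-p'\|_n\le(J+1)\tau\}.$$
Each set has at most $|\mathcal N|^2$ elements. Those of $\mathcal D_1$ have norm at most $\tau$, by convexity of $\mathcal Q$.

Every point of $\mathcal A_j$ is the midpoint of two points of $\mathcal A_{j-1}$. By induction, $\mathcal A_j\subset\mathcal N+j\operatorname{conv}\mathcal D_1$. Write $q\in\mathcal A_J$ as $p+z$ accordingly. Then $\|p-\pi(q)\|_n\le(J+1)\tau$, so
$$q-\pi(q)\in\mathcal D_2+J\operatorname{conv}\mathcal D_1.$$
The maximal inequality for finitely many sub-Gaussian variables now gives
$$\mathbb E\sup_{q\in\mathcal A_J}\langle\varepsilon,q-\pi(q)\rangle_n\le CJ\tau\sqrt{\log|\mathcal N|/n}\le CJ\tau^2.$$

Further, $\|q-Q\|_n^2\ge\frac12\|\pi(q)-Q\|_n^2-\tau^2$. An exponential moment bound with parameter $n/16$ gives
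$$\mathbb E\max_{p\in\mathcal N}\big\{2\langle\varepsilon,p-Q\rangle_n-\tfrac18\|p-Q\|_n^2\big\}\le16\log|\mathcal N|/n\le16\tau^2.$$
Hence (A.7) is at most $C\delta_n\log n$. ∎

### A.3 Proof of Theorem 2

For the lower bounds, let $X$ be uniform. A measurable map $\vartheta=(s,q,r):[0,1]^d\to\Theta$ defines a law through $Y=G_{\vartheta(X)}(U)$. By (A.2), this law belongs to the model if $\|s\|_\gamma\le\kappa_0$ and $\|q\|_\alpha\le\kappa_0$. Given the covariates, I identify $\vartheta$ with its vector of values at the $X_i$.

For $J\subset\{1,\dots,d\}$ and $\delta\in(0,1)$, put
$$g(x)=\sum_{j\in J}|x_j-x_{0j}|^{\gamma_j},\qquad S=\{x\in[0,1]^d:g(x)\le\delta\}.$$
The definition of $\gamma_j$ ensures that $\|g\|_\gamma<\infty$. Fix $\kappa_1>0$ such that $2\kappa_1(1+\|g\|_\gamma)\le\kappa_0$ for every $J$.

**The first-stage lower bound.** Fix $J$, and define $\delta$ by
$$n\,\delta^{\,1+\sum_{j\in J}1/\gamma_j+(d-|J|)/(2\alpha)}=1.$$
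I show that $\mathcal R_n(T)\ge c\delta$. The choice $J=\{j:\gamma_j<2\alpha\}$ gives $R_{2,n}$. For $J=\emptyset$, we have $g=0$, and all the model laws used below have constant $m$. That choice gives part (ii).

*Step 1: Cells.* Partition the coordinates outside $J$ into cubes of side $a=1/\lceil\delta^{-1/(2\alpha)}\rceil$, indexed by $l$. Let $b_l$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It equals one on cube $l$ and vanishes outside the concentric open cube of side $3a$. If there are no coordinates outside $J$, use one cell with $b_l=1$.

For $t_l\in\{-1,0,1\}$ and $\tau=\kappa\sqrt\delta$, define
$$\bar q_t=\tau\sum_lt_lb_l,\qquad q_t=\bar q_t\mathbf 1_S,\qquad\vartheta_t=(0,q_t,0).$$
Then $|\bar q_t|\le3^d\tau$ and $\|\bar q_t\|_\alpha\le C\tau a^{-\alpha}\le C\kappa$. Choose $\kappa$ so small that $\|\bar q_t\|_\alpha\le\kappa_0$, $3^d\kappa\le\kappa_1$, and $2\cdot3^d\kappa^2\le1$.

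There are at most $2^dn$ sets $S\cap\{b_l>0\}$, and each has volume at most $3^d/(n\delta)$. By Chernoff's bound, with probability tending to one each contains at most $2\cdot3^d/\delta\le\tau^{-2}$ observations. Fix covariates with this property.

*Step 2: Comparison with laws in the model.* The function $q_t$ may be discontinuous. However, $g>\delta$ outside $S$, so
$$|(q_t-\bar q_t)(x)(u-\eta)|\le\kappa_1\{g(x)+(u-\eta)^2\}.$$
Also, $\delta-g\le\delta\mathbf 1_S$. Define three laws in the model by
$$\vartheta_t^+=(\kappa_1g,\ \bar q_t,\ \kappa_1),\quad\vartheta_t^-=(-\kappa_1g,\ \bar q_t,\ -2\kappa_1),\quad\vartheta_t^*=(\kappa_1\delta-2\kappa_1g,\ \bar q_t,\ -\kappa_1).$$
The two preceding inequalities give
$$\vartheta_t^-\preceq(0,q_t,-\kappa_1)\preceq\vartheta_t\preceq\vartheta_t^+,\qquad\vartheta_t^*\preceq(\kappa_1\delta\mathbf 1_S,q_t,0).$$

Under $\vartheta_t^\pm$, we have $m(x_0)=\eta/2$. Under $\vartheta_t^*$, we have $m(x_0)=\eta/2+\kappa_1\delta/\eta$. Let $\epsilon_t$ be the sum of the absolute conditional biases of $T$ under these three laws. Concavity and monotonicity of $\Phi$ yield
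$$|\Phi(\vartheta_t)-\eta/2|\le\epsilon_t,\tag{A.8}$$
$$\kappa_1\sum_iD_i(\vartheta_t)\le\Phi(\vartheta_t)-\Phi(0,q_t,-\kappa_1)\le\epsilon_t,\tag{A.9}$$
$$\kappa_1\delta\sum_{i:X_i\in S}W_i(\vartheta_t)\ge\Phi(\kappa_1\delta\mathbf 1_S,q_t,0)-\Phi(\vartheta_t)\ge\kappa_1\delta/\eta-\epsilon_t.\tag{A.10}$$

*Step 3: Averaging.* Let $I_l$ index the observations in $S$ whose coordinates outside $J$ lie in cube $l$. Let $W^l(t)$ and $D^l(t)$ be the sums of $W_i(\vartheta_t)$ and $D_i(\vartheta_t)$ over $I_l$. Write $t^{l,e}$ for $t$ with entry $l$ replaced by $e$, and put
$$\Gamma_l(t)=\Phi(\vartheta_{t^{l,0}})-\tfrac12\{\Phi(\vartheta_{t^{l,1}})+\Phi(\vartheta_{t^{l,-1}})\}.$$
Lemma A.3, applied with the bump $b_l\mathbf 1_S$, gives
$$\tau^2W^l(t)\le C\Big\{\Gamma_l(t)+\sum_eD^l(t^{l,e})\Big\}.\tag{A.11}$$

Let $\mathbb E_p$ average over independent $t_l$ that equal $1$, $-1$, and $0$ with probabilities $p/2$, $p/2$, and $1-p$. For $p\in[1/3,2/3]$, each value has probability at least $1/6$. Therefore
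$$\mathbb E_p\sum_eD^l(t^{l,e})\le6\,\mathbb E_pD^l(t).$$
Differentiating the product measure gives
$$\sum_l\mathbb E_p\Gamma_l(t)=-\frac{d}{dp}\mathbb E_p\Phi(\vartheta_t).$$
Sum (A.11) over $l$, take expectations, and use (A.9) and (A.10). This gives
$$c\delta\le C\,\mathbb E_p\epsilon_t-\frac d{dp}\mathbb E_p\Phi(\vartheta_t).$$
Integrating over $p$ and using (A.8), I obtain
$$c\delta\le\int_{1/3}^{2/3}\mathbb E_p\epsilon_t\,dp+\mathbb E_{1/3}\epsilon_t+\mathbb E_{2/3}\epsilon_t.$$

This inequality holds on a set of covariates whose probability tends to one. For each $t$, the expectation of $\epsilon_t$ over the covariates is at most $3\mathcal R_n(T)$. Hence $\mathcal R_n(T)\ge c\delta$.

**The lower bound $R_{1,n}$.** Take $J=\{1,\dots,d\}$ and $\delta=R_{1,n}$. Let $P_0$, $P_1$, and $P_2$ be the laws of the sample with $q=r=0$ and with $s$ equal to $0$, $\kappa_1\delta\mathbf 1_S$, and $\kappa_1(\delta-g)$, respectively. The laws $P_0$ and $P_2$ belong to the model. Their estimands are $\theta_0=\eta/2$ and $\theta_2=\theta_0+\kappa_1\delta/\eta$.

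Monotonicity in Lemma A.2, applied to the concave function $T\wedge\theta_2$, gives
$$\mathbb E_{P_1}(\theta_2-T)_+\le\mathbb E_{P_2}(\theta_2-T)_+\le\mathcal R_n(T).$$
Moreover, $\mathrm{KL}(P_1,P_0)\le Cn\delta^2\operatorname{vol}(S)\le C$. Therefore
$$2\mathcal R_n(T)\ge\mathbb E_{P_1}(\theta_2-T)_++\mathbb E_{P_0}(T-\theta_0)_+\ge(\theta_2-\theta_0)\int dP_0\wedge dP_1\ge c\delta.$$

**Upper bound.** Put
$$\delta=R_{1,n}\vee R_{2,n},\qquad h_j=\delta^{1/\gamma_j},\qquad a_j=\delta^{1/(\gamma_j\wedge2\alpha)}\le h_j.$$
Consider the open boxes $\mathcal B_\sigma\subset[0,1]^d$ with a vertex at $x_0$ and sides $h_j$. For large $n$, there is one for each choice $\sigma$ of signs in the interior coordinates of $x_0$. Let $N_\sigma$ count the observations in $\mathcal B_\sigma$.

Since $n\prod_jh_j\ge\delta^{-2}$, Chebyshev's inequality shows that all $N_\sigma\ge n\prod_jh_j/(2B)$, except with probability $O(\delta^2)$. On the exceptional event, use the sample mean of the outcomes. It is coherent and has error at most one.

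Otherwise, consider the box averages of $X_i-x_0$, restricted to the interior coordinates. There is one in each open orthant, so no linear functional is positive on all of them. Hence zero is a convex combination of them. Let $\lambda_\sigma$ be the coefficients of smallest Euclidean norm.

Give weight $w_i=\lambda_\sigma/N_\sigma$ to each observation in $\mathcal B_\sigma$, and weight zero to all others. Then $\sum_iw_i^2\le C\delta^2$, and
$$\Big|\sum_iw_im(X_i)-m(x_0)\Big|\le C\delta.\tag{A.12}$$
For $\gamma\le1$, (A.12) is immediate. For $\gamma>1$, the linear Taylor terms cancel in the interior coordinates and are $O(h_j)=O(\delta)$ in the boundary coordinates. The remainder is $O(\max_jh_j^{\gamma\wedge2})=O(\delta)$.

Divide each box into $K\le2^d\prod_j(h_j/a_j)$ cells with sides at most $a_j$. Use (2), with $\mathcal S$ the space of vectors that are constant on each cell. This estimator is coherent, and it is a weighted average of the cells' sample truncated means.

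The squared oscillation of $Q$ on a cell is at most $C\max_ja_j^{2(\alpha\wedge1)}\le C\delta$. By Lemma A.1 and (A.12), the conditional bias is at most
$$C\Big(\delta+\frac K{\min_\sigma N_\sigma}\Big)\le C\Big(\delta+\frac1{n\prod_ja_j}\Big)\le C\delta,$$
where the last step uses $\delta\ge R_{2,n}$. The conditional variance is $O(\delta^2)$. ∎

### A.4 Proof of Proposition 1

The lower bounds follow from Theorem 1 with (3), and from Theorem 2.

For a random half-sample, the average density at $q_0$ differs from $\bar f(q_0)$ by $O(N^{-1/2})$ in root mean square. The leading terms in Lemma A.1 therefore cancel up to $O(N^{-3/2})$, and
$$|\mathbb Et_N^{\rm jk}-\bar m|\le C\{\Delta^2+(\log(2N)/N)^{3/2}\}.$$
One observation changes $t_N^{\rm jk}$ by $O(1/N)$, so its variance is $O(1/N)$. Part (i) follows with $\Delta=0$.

For part (ii), divide $[x_0-n^{-1/5},x_0+n^{-1/5}]$ into $K\asymp n^{7/15}$ equal cells, each of width $\asymp n^{-2/3}$. Let $N\asymp n^{1/3}$ be even and at most half the expected cell count. Except with exponentially small probability, every cell contains at least $N$ observations. On the exceptional event, report zero.

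Otherwise, compute $t_N^{\rm jk}$ from the first $N$ observations in each cell, and average over the cells. Given the cell memberships, the retained covariates are independent and uniform on their cells. The average of $m$ over the window is $m(x_0)+O(n^{-2/5})$, and $\Delta^2=O(n^{-2/5})$. The bias is thus $O(n^{-2/5})$, and the variance is $O(1/(KN))=O(n^{-4/5})$. ∎

## References

Aichele, M., Cialenco, I., Jelito, D., and Pitera, M. (2025). Coherent estimation of risk measures. arXiv:2510.05809.

Artzner, P., Delbaen, F., Eber, J.-M., and Heath, D. (1999). Coherent measures of risk. *Mathematical Finance*, 9.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20.

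Esseen, C.-G. (1958). On mean central limit theorems. *Kungl. Tekniska Högskolans Handlingar*, 121.

He, X., Tan, K. M., and Zhou, W.-X. (2022). Robust estimation and inference for expected shortfall regression with many regressors. arXiv:2212.05565.

Hyers, D. H. and Ulam, S. M. (1952). Approximately convex functions. *Proceedings of the American Mathematical Society*, 3.

Korovkin, P. P. (1957). On the order of approximation of functions by linear positive operators. *Doklady Akademii Nauk SSSR*, 114.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory*.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4.

Olma, T. (2021). Nonparametric estimation of truncated conditional expectation functions. arXiv:2109.06150.

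Quenouille, M. H. (1949). Approximate tests of correlation in time-series. *Journal of the Royal Statistical Society, Series B*, 11.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2.

Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics*, 83.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27.

Yu, M., Tan, K. M., Wang, H. J., and Zhou, W.-X. (2025). Deep neural expected shortfall regression with tail-robustness. arXiv:2511.08772.
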